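# Maximum Likelihood for Continuous-Space Network Models on an Unknown Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a continuous latent space model, nodes are points of a metric space and ties become less likely with distance. Likelihood theory for these models takes the space to be highly symmetric. We ask what happens when the likelihood is also maximized over the geometry, with no penalty and no bound on curvature, area or diameter. In two dimensions, almost nothing is lost. The log-likelihood of an $n$-node graph converges uniformly over all Riemannian metrics on the plane or sphere, all positions, and all monotone links with bounded logit. The rate is $n^{-1/2+o(1)}$, and the exponent is sharp even for the Euclidean plane. For links that are not too steep, the estimator has squared Hellinger error $1/n$ up to logarithms, which is optimal even when the geometry is known. In three dimensions, no estimator is uniformly consistent.

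## 1 Introduction

A statistical model for a network is useful only if one large graph says enough about its parameters. In latent space models, the parameters are usually the positions of the nodes. The space containing those positions is chosen beforehand, although it is no more observable than they are.

Shalizi and Asta (2017) study maximum likelihood on a fixed manifold in which every isometry between finite subsets extends to the whole space. Their route to consistency is uniform convergence of the log-likelihood, and they bound its complexity in terms of the dimension and the isometry group. This suggests a question. *If we give up symmetry, and let the likelihood choose the Riemannian metric as well as the positions, what does it cost?*

One might expect complete overfitting, since the metric is infinite-dimensional and can be altered near one geodesic at a time. In three dimensions this expectation is right. On the plane and the sphere it is wrong. There the log-likelihood converges uniformly with the same exponent as for Euclidean geometry (Theorem 2). For the usual logistic links, the unpenalized estimator comes within logarithmic factors of the best rate available when the geometry is known (Theorem 4). Extremely steep links do make an unknown geometry polynomially more costly (Theorem 5).

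Section 2 discusses earlier work and Section 3 states the results. All proofs are in Section 4.

## 2 Background

The standard latent spaces are Euclidean (Hoff, Raftery and Handcock, 2002) and hyperbolic (Krioukov et al., 2010). Lubold, Chandrasekhar and McCormick (2023) use the graph to choose among spaces of constant curvature. Huang, Jiradilok and Mossel (2025, 2026) and Fefferman, Marty and Ren (2025) recover distances on unknown manifolds. They control the largest error, and need regularity of both the manifold and the distribution of nodes. We control an average error and need neither. The closest statistical analogue may be the estimation of Monge matrices (Hütter et al., 2020), which describe distances between two boundary arcs of a disc.

Our rates depend on how many bits describe the distances among $n$ points of a weighted planar graph, at unit scale and accuracy $\epsilon$. Up to logarithms, Thorup (2004) gives $n/\epsilon$, and Alstrup and Jensen (2026) announce labels giving $n/\sqrt\epsilon$. Balanced against $n^2\epsilon^2$, these correspond to squared errors $n^{-2/3}$ and $n^{-4/5}$. We show that in mean square, about $n+\epsilon^{-2}$ bits suffice. The starting point is the distance patterns of Li and Parter (2019). Fredslund-Hansen, Mozes and Weimann (2026) proved that a face with $m$ edges in an unweighted planar graph has $O(m^2)$ patterns. We need an approximate version that is independent of $m$.

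For arbitrary links, we need the structure of balls instead. Balls in planar graphs have bounded VC dimension (Chepoi, Estellon and Vaxès, 2007), and Browne and Chang (2026) bound the number of cells they form. Our decomposition follows a recursion that Agarwal et al. (2004) used for algebraic curves. An unknown surface has no algebraic description, so we replace their cuttings by a combinatorial construction.

## 3 Inference on an Unknown Surface

### 3.1 Setting and Conventions

A **surface** is the plane or the 2-sphere with any complete smooth Riemannian metric. A **link** is a non-increasing function $w:[0,\infty)\to[0,1]$. A parameter $\theta=(M,x_{1:n},w)$ consists of a surface, $n$ points on it, and a link.

There are $N=\binom n2$ dyads $e=\{p,q\}$. Write $d_e=\operatorname{dist}(x_p,x_q)$. Under $\theta$ the edge indicators $G_e$ are independent, with probabilities $\pi_e(1)=w(d_e)$ and $\pi_e(0)=1-w(d_e)$. The true graph always has independent edges, with laws $\pi_e^*$.

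We assume $n\ge4$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 3.2 Conditions on the Link

**Definition 1.** A link is **$v$-bounded** if $|\operatorname{logit}w|\le v$. For $L\ge1$, it is **$L$-gradual** if $\phi=\arcsin\sqrt w$ is $L$-Lipschitz on $[0,1]$ and $\phi(1)-\phi(\infty)\le1/n$.

Both $v$ and $L$ may depend on $n$. The interval $[0,1]$ only fixes a unit of length, because the class of surfaces is closed under rescaling. Gradual links may come arbitrarily close to zero, so they allow sparse graphs.

### 3.3 An Example from the Literature

After rescaling the metric, a decreasing logistic link with intercept $\alpha$ can be written
$$\operatorname{logit}w(t)=\alpha-\beta t,\qquad \beta=\max(\alpha,0)+2\log(2n).$$
Then $|\phi'|\le\beta/4$ and $\phi(1)\le2\sqrt{w(1)}\le1/n$, so the link is $(\beta/4)$-gradual. In the hyperbolic example of Shalizi and Asta, $\alpha=(\log n)/(2T)$. At any fixed temperature $T$, this gives $L=O(\log n)$.

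### 3.4 Estimation

The normalized log-likelihood and its expectation are
$$\ell(\theta)=\frac1N\sum_e\log\pi_e(G_e),\qquad \bar\ell(\theta)=\mathbb E\,\ell(\theta).$$
Since the supremum need not be attained, an **MLE** over a model $\Theta$ means any $\hat\theta\in\Theta$ with $\ell(\hat\theta)\ge\sup_\Theta\ell-1/n$. We measure error by
$$D(\theta)=\frac1N\sum_e\mathrm{KL}(\pi_e^*\,\|\,\pi_e),\qquad h^2(\theta)=\frac1N\sum_e\sum_{a=0}^1\Big(\sqrt{\pi_e(a)}-\sqrt{\pi_e^*(a)}\Big)^2,$$
and recall that $h^2\le D$.

**Theorem 2.** *Let $\Theta^v$ consist of all surfaces, all positions and all $v$-bounded links, and let $\Gamma_n=\sup_{\Theta^v}|\ell-\bar\ell|$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, with probability at least $1-1/n$,*
$$\Gamma_n\le C_\varepsilon\,v\,n^{-1/2+\varepsilon}.$$
*If every edge has probability $1/2$, then $\Gamma_n\ge cvn^{-1/2}$ with probability tending to one. This lower bound holds even for the Euclidean plane and a single link.*

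**Corollary 3.** *An MLE over $\Theta^v$ satisfies $D(\hat\theta)\le\inf_{\Theta^v}D+2\Gamma_n+1/n$, whether or not the model is well specified.*

Shalizi and Asta assume $v=o(\sqrt n)$ on one symmetric space. Here $v\le n^{1/2-\varepsilon}$ suffices on all surfaces at once. For gradual links the rate is much faster.

**Theorem 4.** *Let $\Theta$ be any set of parameters with $L$-gradual links, for example all of them, and suppose $G$ is generated by some $\theta^*\in\Theta$. For $z\ge8$, an MLE over $\Theta$ satisfies*
$$\Pr\left(h^2(\hat\theta)>z^2\,\frac{L\log^3n}{n}\right)\le\frac Cz+\frac1n.$$

For the example of §3.3, the error is $O_P(n^{-1}\log^4n)$. The last theorem shows that the exponent is optimal, and that neither the condition on the link nor the restriction to two dimensions can be dropped.

**Theorem 5.** *In each case below the link is known. For every estimator of the edge probabilities, there is a true parameter under which the stated bound holds with probability at least $c$.*

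*(a) On the Euclidean plane, with a certain $1$-gradual link, $h^2\ge c/n$.*

*(b) On an unknown surface, with a certain $(\log3)$-bounded link depending on $n$, $h^2\ge cn^{-2/3}$.*

*(c) On $\mathbb R^3$ with an unknown complete Riemannian metric, and the link of (a), $h^2\ge c$.*

## 4 Proofs

We first replace surfaces by plane graphs (Lemma 6). We then prove two independent complexity bounds. Proposition 10 decomposes the relation "distance at most $t$" into rectangles, and gives Theorem 2. Proposition 13 bounds the entropy of the distances themselves, and gives Theorem 4.

### 4.1 Surfaces and Plane Graphs

A **$\delta$-graph** is a finite connected bipartite plane graph whose edges all have length $\delta$.

**Lemma 6.** *(a) The distances among $n$ points of a surface are limits, as $\delta\to0$, of distances among $n$ distinct vertices of $\delta$-graphs.*

*(b) Let a finite connected graph be embedded in $\mathbb R^k$ with straight edges, and assign the edges any positive lengths. Its vertex distances are limits of distances in complete Riemannian metrics on $\mathbb R^k$.*

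*Proof.* (a) Join each pair of points by a minimizing geodesic. Two such geodesics intersect in at most two components, so their union is a finite plane graph with the same distances. Attach each node by a short pendant edge, round all lengths to positive even multiples of $\delta$, and subdivide.

(b) Choose a smooth $u>0$, constant outside a compact set, whose integral along each edge is the assigned length. Choose a smooth $\chi\ge0$ vanishing exactly on the graph. In the metric $(u+j\chi)|dx|$, distances between vertices are at most their graph distances, so minimizing paths have bounded Euclidean length. As $j\to\infty$, every subsequence of these paths has a further subsequence converging to a path in the graph. Lower semicontinuity of length gives the reverse inequality in the limit. ∎

We repeatedly use one consequence of the triangle inequality:
$$d(a,\cdot)-d(b,\cdot)\ \text{ never increases along a shortest path towards }a.\tag{1}$$

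### 4.2 Geometric Complexity of Balls

A **ball matrix** has entries $\mathbf 1\{d(p,q)\le t\}$, where $t\ge0$ and $p,q$ range over two sets of vertices of a $\delta$-graph. Submatrices and transposes of ball matrices are ball matrices.

**Lemma 7.** *Consider a ball matrix with $m\ge1$ rows.*

*(a) At most $3m$ distinct columns have exactly two ones, and at most $3m$ have exactly two zeros.*

*(b) There are at most $4m^3$ distinct columns.*

*Proof.* (a) As Buzaglo, Pinchasi and Rote (2013) do for pseudo-discs, we use the Hanani–Tutte theorem: a graph is planar if it has a drawing in which any two edges without a common endpoint cross an even number of times (Tutte, 1970). Regard the columns in question as edges on the set of rows. It suffices to show that each of the two resulting graphs is planar.

Suppose $d(q,a)\le t<d(q',a)$ and $d(q',a')\le t<d(q,a')$. Then shortest $q$–$a$ and $q'$–$a'$ paths are disjoint, since otherwise $d(q,a')+d(q',a)\le2t$.

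If column $q$ has ones exactly at $a,b$, draw $ab$ along shortest paths from $a$ to $q$ to $b$. Edges without a common endpoint are disjoint, and remain so after a small perturbation into general position.

If column $q$ has zeros exactly at $a,b$, let $T_{ab}$ be a shortest-path tree from $q$ to all vertices within distance $t$. It contains every row except $a$ and $b$. The complement of a tree is connected, so we can draw an arc $\gamma_{ab}$ from $a$ to $b$ avoiding $T_{ab}$. Take these arcs in general position.

Given edges $ab$ and $a'b'$ without a common endpoint, close up $\gamma_{ab}$ by the $a$–$b$ path in $T_{a'b'}$. Close up $\gamma_{a'b'}$ by the $a'$–$b'$ path in $T_{ab}$. The two added paths are disjoint by the observation above, and each avoids the other closed curve's arc. Closed plane curves cross an even number of times, so $\gamma_{ab}$ and $\gamma_{a'b'}$ do too.

(b) Treat edges as intervals, and put $f_a=d(a,\cdot)+\epsilon_a$ for tiny generic constants $\epsilon_a$. The ones of a column form an initial segment of the rows, ordered by their $f$-values at that vertex. The order changes only at finitely many interior points of edges, at each of which exactly one pair of rows is tied.

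Fix a pair $a,b$ that is tied somewhere. By (1), both $\{f_a<f_b\}$ and $\{f_b<f_a\}$ are connected. By planar duality, a Jordan curve separates them and meets the graph exactly at their ties.

For another row $s$, the ties at which $f_s<f_a$ are consecutive on this curve. Otherwise there are ties $y_1,\dots,y_4$ in cyclic order, with this inequality holding at $y_1,y_3$ and failing at $y_2,y_4$. Shortest paths from $y_2,y_4$ to $a$ and to $b$ contain a cycle separating $y_1$ from $y_3$. By (1), $f_s>\min(f_a,f_b)$ on this cycle. The opposite inequality holds on shortest paths from $y_1,y_3$ to $s$, a contradiction.

Thus $\{s:f_s(y)<f_a(y)\}$ takes at most $2m$ values as $y$ ranges over these ties. As we walk from a fixed vertex, each newly appearing initial segment is such a set with $a$ added, for some ordered pair $(a,b)$. The total is at most $m+1+2m^3$. ∎

The next lemma places sparse columns inside a small collection of row sets.

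**Lemma 8.** *Fix an integer $J\ge1$ and put $\Lambda=n^{1/J}$. Take a ball matrix with $m\le n$ rows and at most $n$ columns. Let $\mathcal S$ consist either of the columns' sets of ones, or of their sets of zeros. There are*

- *a partition of the rows into at most $(1+\log_2n)^J$ blocks, and*
- *a collection of row sets, called containers, of total size at most $CJ\Lambda m\log n$,*

*such that every nonempty intersection of an $S\in\mathcal S$ with a block lies in a container of size at most $49\Lambda|S|$.*

*Proof.* Given a row set $Y$ and $k\ge1$, join two rows of $Y$ if they share an $S$ with $|S\cap Y|\le k$. Every $Y'\subseteq Y$ spans at most $12k|Y'|$ edges, by the sampling argument of Clarkson and Shor (1989). Indeed, retain each row of $Y'$ with probability $1/(2k)$. Each edge is then the exact trace of its set $S$ with probability at least $1/(8k^2)$. By Lemma 7(a), the expected number of two-element traces is at most $3|Y'|/(2k)$.

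Repeatedly remove all rows of degree at most $48k$. Each step removes at least half the remaining rows. This partitions $Y$ into at most $1+\log_2n$ layers, each with maximum internal degree at most $48k$.

In a layer $Y'$, greedily choose at most $C\Lambda|Y'|(\log n)/k$ rows meeting every $S$ with $|S\cap Y'|\ge k/\Lambda$. Their closed neighborhoods in $Y'$ are containers. Each has size at most $49k$, and their total size is at most $C\Lambda|Y'|\log n$.

Start with all rows, and apply this construction recursively to the layers, using $k=n\Lambda^{-j}$ at depth $j=0,\dots,J-1$. The final layers are the blocks. The bounds on their number and on the total size follow.

Suppose $S$ meets a block with ancestors $Y_0\supseteq\dots\supseteq Y_J$, where $Y_J$ is the block itself. Take the least $j$ with $|S\cap Y_{j+1}|\ge n\Lambda^{-j-1}$. It exists because $j=J-1$ qualifies. Then $|S\cap Y_j|\le k=n\Lambda^{-j}$, so $S\cap Y_{j+1}$ is a clique containing a chosen row. It therefore lies in a container of size at most $49k\le49\Lambda|S|$. ∎

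A **rectangle** is the indicator matrix of a set of rows times a set of columns. In sums, submatrices are padded with zeros.

**Lemma 9.** *Let a ball matrix $A$ have at most $a$ rows and at most $b$ columns, where $a,b\le n$. Let $r\le\min(a,b^{1/3})$ be a positive integer. Then $A$ is a signed sum of at most $n^{o(1)}r^3$ terms. Each is a rectangle, or a submatrix with at most $a/r$ rows and $b/r^3$ columns.*

*Proof.* Sample rows independently and uniformly. After $j$ draws, group the columns into classes according to their entries on the sample. For a class $K$, let $m_K$ count the rows that are not constant on $K$.

The next draw increases the number of classes by at least $\sum_Km_K/a$ in expectation. After $2r$ draws there are at most $32r^3$ classes, by Lemma 7(b). So for some $j\in[r,2r)$ we have $\mathbb E\sum_Km_K\le32ar^2$. Also, two columns differing in more than $\kappa=(a/r)\log(4n^2)$ rows share a class with probability at most $1/(4n^2)$. Hence some sample gives at most $32r^3$ classes, with
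$$\sum_Km_K\le64ar^2,$$
and with any two columns of a class differing in at most $\kappa$ rows.

Replace every column by a fixed representative of its class. The resulting matrix $A^0$ is a sum of at most $32r^3$ rectangles.

Within a class, split the nonconstant rows according to whether the representative has a zero or a one. Apply Lemma 8 to the ones in the first part and to the zeros in the second. These sets mark exactly where $A\ne A^0$, and each has size at most $\kappa$. Keep the containers of size at most $49\Lambda\kappa$. Merge them greedily into at most $1+CJm_Kr/a$ sets of size at most $98\Lambda\kappa$.

For each block, assign each column that differs from $A^0$ there to one merged set containing those differences. The rows shared by the block and a merged set, together with the assigned columns, form a *piece*. The pieces are disjoint and cover all entries where $A\ne A^0$. On each piece, $A^0$ is constant.

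There are at most $CJr^3(1+\log_2n)^J$ pieces, and a column lies in at most $2(1+\log_2n)^J$ of them. Subdividing to the required dimensions leaves at most $C_J\Lambda r^3\log^{J+1}n$ pieces. Finally,
$$A=A^0+\sum_{\text{pieces }P}\big(A|_P-A^0|_P\big).$$
Since $J$ is arbitrary, the lemma follows. ∎

Give a rectangle whose longer side is $s$ the **weight** $s^{3/2}$.

**Proposition 10.** *Every ball matrix with at most $n$ rows and $n$ columns is a signed sum of rectangles of total weight at most $n^{3/2+o(1)}$.*

*Proof.* Let $F(n)\le n^2$ be the weight needed in the worst case. Apply Lemma 9, and then apply it to the transpose of each resulting submatrix. For $r^4\le n$ this gives
$$F(n)\le n^{o(1)}r^6\big(n^{3/2}+F(n/r^4)\big).$$
Let $\tau=\limsup\log F(n)/\log n$, and take $r=\lfloor n^\varepsilon\rfloor$ with $0<\varepsilon<1/4$. Then
$$\tau\le6\varepsilon+\max\{3/2,\,(1-4\varepsilon)\tau\}.$$
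If $\tau>3/2$, the right side is less than $\tau$ for small $\varepsilon$, a contradiction. ∎

### 4.3 Geometric Complexity of Distances

Two subsets $S,S'$ of a cyclically ordered $m$-element set are **chord separated** if no four elements, in cyclic order, alternate between $S\setminus S'$ and $S'\setminus S$. We use three published facts.

1. An inclusion-maximal family of pairwise chord separated sets has exactly $\sum_{i\le3}\binom mi$ members (Galashin, 2018).
2. A pairwise chord separated family of $j$-element sets has at most $j(m-j)+1$ members (Scott, 2005). For sets of equal size, the condition is also called weak separation.
3. Call a family $\mathcal C$ *$k$-maximum* if it has VC dimension at most $k$ and $\sum_{i\le k}\binom mi$ members. For $k\ge1$, such a family is connected under changes of one element. For each element $i$, its reduction $\mathcal C^i=\{S: i\notin S,\ S\in\mathcal C,\ S\cup\{i\}\in\mathcal C\}$ is $(k-1)$-maximum on the other $m-1$ elements (see Gärtner and Welzl, 1994).

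**Lemma 11.** *Let $t\ge1$ be an integer. A pairwise chord separated family of $(m/2)$-element sets, with all pairwise Hamming distances exceeding $6t$, has at most $1+C(m/t)^2$ members.*

*Proof.* If $t>m-2$, there is at most one member. Otherwise, extend the family to a maximal chord separated family $\mathcal C$. No four elements are shattered, so $\mathcal C$ is 3-maximum by Fact 1. We show that Hamming balls in $\mathcal C$ are large, imitating the standard volume argument for hyperplane arrangements.

Regard $\mathcal C$ as a subgraph of the hypercube. By Fact 3, it is connected and has an edge in every direction. Explore it from a member $S$, one edge at a time, until $t$ directions have appeared. Every explored vertex agrees with $S$ outside these directions.

An explored edge in direction $i$ is a member of $\mathcal C^i$. Repeat the exploration from that member, and then once more in each second reduction. This produces $t^3$ ordered triples of distinct directions. Each spans a 3-cube of $\mathcal C$ lying within distance $3t$ of $S$.

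Any family has at least as many members as there are sets of directions spanning cubes in it (Bollobás and Radcliffe, 1995). This follows by induction, because its size is the size of its projection along an element plus the size of its reduction. So the ball of radius $3t$ about $S$ has at least $t^3/6$ members.

The balls about our original sets are disjoint, and their members have sizes within $3t$ of $m/2$. By Fact 2, they contain at most $(6t+1)(m^2/4+1)$ sets in total. Dividing by $t^3/6$ proves the lemma. ∎

For a path $R$, put $d_R(p,q)=\min_{x\in R}\{d(p,x)+d(x,q)\}$, the minimum being over vertices.

**Lemma 12.** *Let $R$ be a shortest path of length at most $4$ in a $\delta$-graph, where $\delta\le1/(6n)$. Let $1/n\le\eta\le1$. For any $k\le n$ vertices, all the values $\min(1,d_R(p,q))$ can be specified to within $C\eta$ using $C(k+\eta^{-2})\log n$ bits.*

*Proof.* We may assume that $R$ has an edge, the other case being immediate. Flag and discard those of the $k$ vertices that are farther than $1$ from $R$.

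Slit the plane along $R$, doubling its edges and interior vertices. This creates a face with $m\le8/\delta$ edges. Let $f_p$ be the distance from $p$ in the slit graph, restricted to this face. If $p$ was doubled, use either copy. Then $0\le f_p\le5$. A shortest path from $p$ to $x\in R$ may follow $R$ after first meeting it, so $d(p,x)$ is the minimum of $f_p$ over the copies of $x$.

Choose $O(1/\eta)$ vertices of $R$ so that every vertex of $R$ is within $\eta$ of one, and call their copies *portals*. It suffices to specify each $f_p$ at the portals, to within $C\eta$.

By (1), every sublevel set of $d(p,\cdot)-d(p',\cdot)$ in the slit graph is connected, and so is its complement. They cannot alternate around a face. Hence $f_p-f_{p'}$ is **cyclically unimodal**: it is non-decreasing on one arc of the face and non-increasing on the other.

Since the graph is bipartite, $f_p$ changes by $\pm\delta$ on each edge. Let $S_p$ be the set of $m/2$ face edges on which it increases, going clockwise. Unimodality says that these sets are pairwise chord separated. The oscillation of $f_p-f_{p'}$ is at most
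$$\rho(p,p')=\delta\,|S_p\triangle S_{p'}|\le8.$$
For $\eta\le s\le16$, apply Lemma 11 with $t=\lfloor s/(6\delta)\rfloor$. A set of vertices whose pairwise $\rho$-distances exceed $s$ has at most $Cs^{-2}$ members.

Let $J$ be least with $2^J\eta\ge8$. Choose nested sets $U_J\subseteq\dots\subseteq U_0$ of our vertices, with $U_j$ maximal subject to its pairwise $\rho$-distances exceeding $2^j\eta$. The set $U_J$ has one member. List its portal values to accuracy $\eta$.

Each $p\in U_j\setminus U_{j+1}$ has a parent $p'\in U_{j+1}$ with $\rho(p,p')\le2^{j+1}\eta$. Record the parent, and the portal values of $f_p-f_{p'}$ rounded to multiples of $2^{-j/2}\eta$. By unimodality, the rounded function is constant on each of $O(2^{3j/2})$ arcs, and each arc costs $O(\log n)$ bits. The total cost is at most
$$C\sum_{j\ge0}(2^j\eta)^{-2}\,2^{3j/2}\log n\le C\eta^{-2}\log n.$$
The errors along a chain of parents sum to at most $\sum_j2^{-j/2}\eta\le C\eta$.

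Every remaining $f_p$ is within $\eta$ of a constant plus $f_{p'}$, for some $p'\in U_0$. Recording $p'$ and the rounded constant costs $O(\log n)$ bits per vertex. ∎

A **bracket** is a set of arrays $\{y:a_e\le y_e\le b_e\text{ for all }e\}$. Its width is $\big(N^{-1}\sum_e(b_e-a_e)^2\big)^{1/2}$.

**Proposition 13.** *For $0<\epsilon\le1$, the arrays $(\min(1,d_e))_e$ arising from $n$ points on all surfaces are covered by*
$$\exp\big\{C(n\log^2n+\epsilon^{-2}\log^3n)\big\}$$
*brackets of width at most $\epsilon$.*

*Proof.* A finite union of brackets is closed, so by Lemma 6(a) we may work in a $\delta$-graph with $\delta\le1/(6n)$. We use layering and shortest-path separators, as in Thorup (2004).

Fix a shortest-path tree with root $o$. For each integer $i$, form the group of nodes with $d(o,p)\in[i,i+2)$. Every node lies in two groups. Two nodes at distance less than $1$ share a group $i$, and every shortest path between them stays in the window $d(o,\cdot)\in[i-1,i+3]$.

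For any set $U$ of nodes, there are two root paths whose removal leaves two mutually nonadjacent parts, each containing at most $2|U|/3$ members of $U$ (Lipton and Tarjan, 1979, Lemma 2 and its proof). Split each group recursively in this way, always working in the whole graph. Nodes on the two paths take no further part in that recursion. The sets $U$ that occur satisfy
$$\sum_U|U|\le Cn\log n,$$
and they can all be recorded in $Cn\log n$ bits.

Let $R_1,R_2$ be the portions of the two paths for $U$ that lie in its group's window. Each is empty or a shortest path of length at most $4$. If $U$ is the last set containing both $p$ and $q$, every $p$–$q$ path meets one of the two root paths. Therefore
$$\min(1,d(p,q))=\min\big(1,d_{R_1}(p,q),d_{R_2}(p,q)\big).$$
For pairs sharing no group, the left side is $1$.

Given $u\ge1/n$, apply Lemma 12 to each $U$ with
$$\eta_U=\min\big(1,\,u\sqrt{n/|U|}\big).$$
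Small sets account for few dyads, so they can be described coarsely. The total number of bits is at most
$$C\sum_U\Big(|U|+\frac{|U|}{nu^2}\Big)\log n\le C(n+u^{-2})\log^2n.$$
Each description determines a bracket of squared width at most
$$\frac CN\sum_U|U|^2\eta_U^2\le Cu^2\log n.$$
Take $u=c\epsilon/\sqrt{\log n}$. If this is less than $1/n$, round each entry separately instead. That costs $CN\log(2/\epsilon)\le C\epsilon^{-2}\log^3n$ bits. ∎

### 4.4 Proof of Theorem 2 and Corollary 3

Put $\xi_e=G_e-\mathbb EG_e$ and $\lambda_e=\operatorname{logit}w(d_e)$. Then
$$\ell-\bar\ell=\frac1N\sum_e\xi_e\lambda_e,\qquad \lambda_e=-v+\int_{-v}^v\mathbf 1\{\lambda_e>s\}\,ds.$$
Each nonempty set $\{e:\lambda_e>s\}$ has the form $\{e:d_e\le t\}$, as does the set of all dyads. By Lemma 6(a), after slightly increasing $t$, it is the off-diagonal part of a ball matrix. Regard $\xi$ as a symmetric matrix with zero diagonal. We obtain
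$$\Gamma_n\le\frac{3v}{2N}\max_A|\langle\xi,A\rangle|,$$
where $A$ ranges over $n\times n$ ball matrices.

There are at most $(n+1)^{2s}$ rectangles with longer side $s$. The sum of $\xi$ over one of them involves at most $s^2$ independent variables, each with coefficient at most $2$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, all these sums have absolute value at most $Cs^{3/2}\sqrt{\log n}$, simultaneously for all $s$. Proposition 10 now gives the upper bound.

For the lower bound, use a link with logit $v$ at $0$ and $-v$ on $[1,\infty)$. Place a set $K$ of nodes at one point, and all other nodes far from that point and from each other. Write $\Delta(K)$ for the resulting value of $\ell-\bar\ell$. For disjoint sets $B$ and $S$,
$$\Delta(B\cup S)-\Delta(B)-\Delta(S)+\Delta(\varnothing)=\frac{2v}N\sum_{q\in S}\sum_{p\in B}\xi_{pq}.$$
Fix $B$ of size $\lfloor n/2\rfloor$, and let $S$ consist of the other nodes whose inner sum is positive. The positive parts of these sums are independent, with means of order $\sqrt n$ and variances $O(n)$. By Chebyshev's inequality, the double sum exceeds $cn^{3/2}$ with probability tending to one. The left side is at most $4\Gamma_n$, which proves the theorem.

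Finally, $D+\bar\ell$ does not depend on $\theta$. For every $\theta\in\Theta^v$, it follows that
$$D(\hat\theta)-D(\theta)=\bar\ell(\theta)-\bar\ell(\hat\theta)\le2\Gamma_n+1/n.\qquad∎$$

### 4.5 Proof of Theorem 4

We follow the usual bracketing argument for likelihoods, using this case of Massart (2007, Theorem 6.8). Let the $N$ variables $G_e$ be independent. Let $\mathcal F$ be a class of arrays of functions with $|f_e|\le b$ and $N^{-1}\sum_e\mathbb Ef_e(G_e)^2\le\sigma^2$. If $\mathcal H(u)$ bounds the logarithm of its bracketing number at width $u$ in this mean-square norm, then
$$\mathbb E\sup_{f\in\mathcal F}\sum_e\big(f_e(G_e)-\mathbb Ef_e(G_e)\big)\le C\sqrt N\int_0^\sigma\!\sqrt{\min(\mathcal H(u),N)}\,du+C(b+\sigma)\mathcal H(\sigma).\tag{2}$$

Put $b=3\log n$ and $\psi(s)=\min\{b,\log((1+s^2)/2)\}$. For outcomes $a$ of positive true probability, define
$$f_{\theta,e}(a)=\psi\Big(\sqrt{\pi_e(a)/\pi_e^*(a)}\Big).$$
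On $[0,\infty)$, the function $\psi$ is non-decreasing and 1-Lipschitz, with $\psi(1)=0$. So $f_\theta$ has norm at most $h(\theta)$.

Let $\bar\pi=(\pi+\pi^*)/2$. The inequalities $\log y\le2(\sqrt y-1)$ and $|\sqrt{\bar\pi}-\sqrt{\pi^*}|\ge|\sqrt\pi-\sqrt{\pi^*}|/4$ give
$$\sum_e\mathbb Ef_{\theta,e}(G_e)\le-Nh^2(\theta)/16.\tag{3}$$
With probability at least $1-1/n$, every observed outcome has true probability at least $n^{-3}$. The truncation at $b$ is then inactive, and concavity of the logarithm gives
$$\sum_ef_{\hat\theta,e}(G_e)\ge\frac N2\big(\ell(\hat\theta)-\ell(\theta^*)\big)\ge-\frac N{2n}.\tag{4}$$

Next we bound the entropy. Let $1/n\le u\le1$. The functions $\phi$ on $[0,1]$ have a uniform $u$-net of logarithmic size $CL/u$. Also $|\phi(d_e)-\phi(\min(1,d_e))|\le1/n$. Combining the net with Proposition 13 at width $u/L$ gives brackets of width $Cu$ for the arrays $\phi(d_e)$.

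Since $\sqrt{\pi_e(1)}=\sin\phi(d_e)$ and $\sqrt{\pi_e(0)}=\cos\phi(d_e)$, the properties of $\psi$ turn these into brackets of width $Cu$ for $f_\theta$. At widths below $C/n$, we round each entry separately. So we may take
$$\mathcal H(u)=C\big(n\log^2n+L^2u^{-2}\log^3n\big),\qquad 0<u\le3.$$

Let $Z(\sigma)\ge0$ be the supremum in (2) over those $\theta\in\Theta$ with $h(\theta)\le\sigma$. Put $r_n^2=L\log^3n/n$. For $r_n\le\sigma\le3$, splitting the integral at $1/n$ gives
$$\mathbb EZ(\sigma)\le C\big(n^{3/2}\sigma\log n+nL\log^{5/2}n+n\log^3n+L^2\sigma^{-2}\log^4n\big)\le CN\sigma r_n.$$

Suppose that (4) holds and $\sigma/2<h(\hat\theta)\le\sigma$, where $\sigma\ge8r_n$. Then (3) gives
$$Z(\sigma)\ge\frac{N\sigma^2}{64}-\frac N{2n}\ge\frac{N\sigma^2}{128}.$$
By Markov's inequality, this has probability at most $Cr_n/\sigma$. Since $h\le\sqrt2$, summing over $\sigma=2^jzr_n\le3$ with $j\ge1$ completes the proof. ∎

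### 4.6 Proof of Theorem 5

We use Assouad's argument. Suppose the parameters are indexed by $k$ bits, with two properties:

- Flipping one bit leaves the Hellinger affinity between the graph laws at least $1/2$.
- Each bit alone determines the probabilities on its own set of dyads. These sets are disjoint, and on each the two alternatives differ by at least $c/N$ in their contribution to $h^2$.

Decode each bit by the alternative nearer to the estimate. Under the uniform prior, each decoded bit is wrong with probability at least $c$. So, with probability at least $c$, a constant fraction of the bits are wrong, and then $h^2\ge ck/N$. For continuous links, the conclusion survives small perturbations of the distances. By Lemma 6(b), we may therefore use embedded weighted graphs in (b) and (c).

**(a)** Take $\phi(t)=1-\frac12\min(t,1)$. Put $\lfloor n/2\rfloor$ nodes at the origin. Put each other node either at the origin or at $(n^{-1/2},0)$, according to its bit, and assign to that bit the node's dyads with the first set. A flip changes at most $n$ values of $\phi$, each by $1/(2\sqrt n)$. Both properties hold, with $k=\lceil n/2\rceil$.

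**(b)** The classical grid construction gives $\lfloor n/2\rfloor$ points and as many lines with $k\ge cn^{4/3}$ incidences. Invert about a generic point. Each line $q$ becomes a circle with center $o_q$ and radius $r_q$.

The normal lines to these circles at distinct incidences are distinct. Indeed, before inversion, at most one circle or line is normal at two given incidences, and we choose the center of inversion off all of these.

Draw every segment between the points and centers, making crossings into vertices. Attach a node $q$ to $o_q$ by a pendant edge of length $t-r_q$, with $t$ large. Let the points be the other nodes, and attach any leftover node very far away. For a point $p$,
$$d(p,q)=t+|p-o_q|-r_q.$$
The dyads at distance exactly $t$ are precisely the incidences. Each has a unique shortest path, which contains an edge used by no other incidence's path.

Shorten that edge by $\gamma$ or leave it alone, according to the incidence's bit. The graph has finitely many simple paths. So for small $\gamma$, each incidence has distance $t-\gamma$ or $t$ according to its own bit, and every other distance stays on its original side of $[t-\gamma,t]$. Choose a continuous link equal to $3/4$ up to $t-\gamma$ and to $1/4$ from $t$ onwards. Each bit controls exactly one dyad, and both properties hold.

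**(c)** Embed the complete graph in $\mathbb R^3$ with straight edges. Give each edge length $1/2$ or $1$, according to its bit. Every edge is a shortest path. With the link of (a), each bit controls exactly one dyad, and $k=N$. ∎

## 5 Conclusion

For latent planes and spheres, consistency of maximum likelihood requires neither symmetry nor knowledge of the metric. The way shortest paths must cross limits what the geometry can fit, and this constraint disappears in three dimensions. For gradual links with $L$ at most polylogarithmic, estimating the whole metric costs only logarithmic factors.

These results concern the distribution of the graph. They do not identify the metric away from the nodes, and they give no efficient way to compute the estimator. One exponent also remains open. Over all links with a fixed logit bound $v\ge\log3$, Corollary 3 and Theorem 5(b) place the optimal squared Hellinger error between $n^{-2/3}$ and $n^{-1/2+o(1)}$.
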